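\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage[round]{natbib}

\title{\textbf{Undoing Anchoring in Voting\\ with Random Orders and Tolerant Voters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{teo}{Theorem}
\newtheorem{propi}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{myrem}{Remark}
\newtheorem{myex}{Example}
\newenvironment{exa}{\begin{myex}\rm}{\hfill$\vartriangle$\end{myex}}
\newenvironment{remark}{\begin{myrem}\rm}{\hfill$\vartriangle$\end{myrem}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sco}{\mathit{sc}}
\newcommand{\av}{\mathit{av}}
\newcommand{\Borda}{\mathrm{Borda}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\maketitle

\begin{abstract}
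In the anchoring model of Fioravanti and Terzopoulou, a voter approves an acceptable alternative when she prefers it to everything shown before it, and only constant rules are independent of the presentation orders. We ask whether a rule can undo the bias once the orders are randomized, and how many voters this takes. We assume that voters find all $m$ alternatives acceptable, that their orders are independent and uniformly random, and that the rule sees only the approval sets.

We first show that every positional scoring rule is reproduced, in expectation, by weighting ballots according to their size. In contrast, no rule reliably elects Condorcet winners in large electorates. We then bound the number of voters that a scoring rule needs in terms of a polynomial degree. For a fixed lead $\varepsilon\in(0,1/2)$ in normalized score, polynomially many voters suffice to elect the plurality winner with probability $2/3$. For the Borda winner, the electorate size from which this can be guaranteed is $m^{(c+o(1))m^{1/3}}$ as $m\to\infty$, where $c^3=\frac1{24}\arcosh^2\frac1{2\varepsilon}$. If ballots also record the sequence of approvals, $O(m^2\log m)$ voters suffice.
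\end{abstract}

\section{Introduction}

Voters who inspect alternatives one at a time may judge each against the best one seen so far. \citet{FT26a} model this form of anchoring in approval voting and prove that every non-constant rule is sensitive to the presentation order. An obvious response is to shuffle the alternatives separately for each voter. Shuffling takes the order out of the social planner's hands, but each ballot remains anchored. It is therefore unclear which alternative such an election selects, and which alternatives it could select if the ballots were counted differently. Example~\ref{ex:intro} shows that the way of counting matters.

\begin{exa}\label{ex:intro}
A neighborhood chooses among three projects, all acceptable to everyone. Consider a voter with ranking $(a,b,c)$. Of the six presentation orders, two lead her to approve $\{a\}$, two $\{a,b\}$, one $\{a,c\}$, and one $\{a,b,c\}$. Suppose that 18 voters have the ranking $(a,b,c)$ and 12 have the ranking $(b,c,a)$. Under random orders, project $a$ collects the most approvals in expectation (Table~\ref{tab:all}). The Borda winner, however, is $b$.

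\begin{table}[!ht]
\centering
\begin{minipage}{0.45\textwidth}
\centering
\begin{tabular}{ccc}
$a$ & $b$ & $c$\\
\toprule
\textbf{22} & 21 & 12\\
\bottomrule
\end{tabular}
\caption{Expected approvals on all ballots.}
\label{tab:all}
\end{minipage}
\hfill
\begin{minipage}{0.45\textwidth}
\centering
\begin{tabular}{ccc}
$a$ & $b$ & $c$\\
\toprule
11 & \textbf{12} & 7\\
\bottomrule
\end{tabular}
\caption{Expected approvals on ballots of size two.}
\label{tab:two}
\end{minipage}
\end{table}

Now count only the ballots with exactly two approvals (Table~\ref{tab:two}). A voter's first, second, and third choices appear on such a ballot with probabilities $3/6$, $2/6$, and $1/6$. So this count is proportional in expectation to the Borda count, whatever the rankings are.
\end{exa}

Without the bias, the voters of Example~\ref{ex:intro} would approve all three projects and reveal nothing. With it, their ballots carry information about their rankings. This leads to our question: which winners can be recovered from anchored ballots under random orders, and how large must the electorate be?

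\paragraph{Our Contribution.}
We consider $m\ge3$ alternatives, \emph{tolerant} voters (who accept every alternative), and independent uniformly random orders that the rule does not observe. We normalize scores to $[0,1]$, and we want a rule to elect, with probability at least $2/3$, any alternative that leads all others by $\varepsilon$.

First, we show that this is possible in large electorates for every scoring rule (Theorem~\ref{thm:scoring}). The corresponding task for Condorcet winners is impossible, even when the winner beats each rival by a large majority (Proposition~\ref{prop:condorcet}).

Second, we study the number of voters needed. We attach to each scoring rule and lead a degree $D$, namely the least degree of a polynomial score that selects the same leaders. We prove upper and lower bounds of the form $D^D$, up to a small change in the lead, a polynomial factor, and a factor $(\ln m)^{O(D)}$ (Theorem~\ref{thm:degree}). Our main result determines the degree of the Borda rule asymptotically (Theorem~\ref{thm:borda}). For fixed $\varepsilon\in(0,1/2)$ and $m\to\infty$, the required electorate has size
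\[
m^{(1+o(1))\sqrt[3]{\theta_\varepsilon^2\,m/24}},\qquad\text{where }\cosh\theta_\varepsilon=\frac1{2\varepsilon}.
\]
The lower bound covers all rules, including randomized and non-anonymous ones, and a rule that weights ballots by size attains it. The cost comes from forgetting the sequence in which a voter made her approvals. If that sequence is kept, then giving the approvals $-1,+1,-1,\ldots$ points elects the Borda winner with $O(m^2\varepsilon^{-2}\ln m)$ voters (Proposition~\ref{prop:sequence}).

\paragraph{Related Literature.}
The closest work is that of \citet{FT26a}, from whom we take the anchoring mechanism and the tolerant domain. Their impossibility theorem holds on this domain too. \citet{FT26b} let voters rank the alternatives they approve, and show that the order-invariant rules are then exactly the tops-only ones. Both papers treat deterministic orders. The first lists randomization, and the recovery of preferences when orders are known, as topics for future work.

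Rules that weight approval ballots by their size were axiomatized by \citet{AV09}; see also \citet{BE25}. Alcalde-Unzu and Vorsatz require non-negative, weakly decreasing weights, while ours are arbitrary real numbers. \citet{PS15} and \citet{CM17} treat approval ballots as noisy signals of a single true ranking. In our setting the voters' rankings are arbitrary, and the only noise comes from the presentation.

Another line of work asks which rules can be computed from limited information. \citet{BD15} bound the number of complete rankings that must be sampled to find a winner with a given margin. \citet{HHT24}, building on \citet{BS20}, characterize the scoring rules that can be computed when voters rank small subsets of the alternatives. There Borda is easy and plurality is impossible, so anchoring reverses the order of difficulty. We borrow their device of comparing a population with the one obtained by exchanging two alternatives. That positional information can miss a Condorcet winner is classical \citep{Fis74}.

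Our methods draw on three further sources. Pairing polynomial approximation with moment matching is a standard technique in statistical estimation \citep{LNS99,WY16}. A cube-root degree bound for polynomials that are bounded at the reciprocals of the integers is known from quantum query complexity \citep{Zha12,AKKT20}, and the same phenomenon produces our exponent $1/3$. To obtain the constant we use the orthogonal polynomials of Tricomi and \citet{Car58}, whose asymptotics are known in detail \citep{WLXZ14}, and a variant of Bernstein's extremal inequalities for entire functions \citep[see][]{Boa54}. We include short proofs of the estimates we need.

\paragraph{Roadmap.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:recover} asks which winners can be recovered when there are enough voters. Section~\ref{sec:size} asks how many are enough. Section~\ref{sec:conc} discusses limitations and open questions.

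\section{Model}\label{sec:model}

There are $n$ voters and a set $X$ of $m\ge3$ alternatives. We write $M=m-1$. Each voter has a strict ranking $p=(p^1,\ldots,p^m)$ of $X$, from best to worst, and a \emph{profile} lists the rankings of all voters. Except in Remark~\ref{rem:threshold}, all voters are tolerant. The \emph{depth} of $x$ in $p$ is the number $j\in\{0,\ldots,M\}$ of alternatives ranked above $x$. A \emph{population} is a probability distribution over rankings. Notions defined for populations apply to a profile through its empirical distribution.

\subsection{Anchoring under Random Orders}

Each voter is shown the alternatives in a uniformly random order, independently of the other voters. Her ballot $A\subseteq X$ consists of the alternatives that she prefers to all those shown earlier. The \emph{ballot law} of a population is the distribution of $A$ when the ranking is drawn from that population. Our starting point is the independence of records \citep{Ren62}.

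\begin{lemma}\label{lem:records}
For a voter with ranking $p$, the events $p^k\in A$, for $k=1,\ldots,m$, are independent and have probabilities $1/k$. Consequently, $\Pr[|A|>t]\le(\ln m)^t/t!$ for every integer $t\ge0$.
\end{lemma}

\begin{proof}
Build the random order by inserting $p^1,p^2,\ldots$ in turn, placing $p^k$ in one of the $k$ available slots uniformly and independently. Then $p^k$ is approved exactly when it is inserted at the front. If $|A|>t$, some $t$ of the alternatives $p^2,\ldots,p^m$ are approved. By the union bound, this has probability at most $(\sum_{k=2}^m1/k)^t/t!\le(\ln m)^t/t!$.
\end{proof}

\subsection{Voting Rules and Scores}

A \emph{voting rule} maps ballots $(A_1,\ldots,A_n)$ to a set of winners, possibly at random. It does not observe the orders. Given $w\in\R^m$, the \emph{size-weighted rule} $F_w$ lets each ballot $A$ give $w_{|A|}$ points to each of its members, and selects the alternatives with the most points.

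A \emph{score vector} is a vector $r=(r_0,\ldots,r_M)\in\R^m$, indexed by depth. The score $\sco^r_P(x)$ is the expectation of $r_j$, where $j$ is the depth of $x$ in a ranking drawn from $P$. The scoring rule that we want to implement is given by a vector $s\in[0,1]^m$. Plurality is $(1,0,\ldots,0)$, and Borda is $s_j=1-j/M$. We say that $x$ \emph{leads by $\varepsilon$} in $P$ if $\sco^s_P(x)\ge\sco^s_P(y)+\varepsilon$ for all $y\ne x$.

\subsection{Reliability}

A rule \emph{reliably elects} $x$ at a profile if its outcome is $\{x\}$ with probability at least $2/3$.

\begin{defn}
A rule for $n$ voters is \textbf{$\varepsilon$-reliable for $s$} if, at every profile in which some alternative leads by $\varepsilon$, it reliably elects that alternative. The \textbf{required electorate} $n^*(s,\varepsilon)$ is the least $n_0\ge1$ such that an $\varepsilon$-reliable rule exists for every $n\ge n_0$.
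\end{defn}

All our negative results rest on the following standard observation.

\begin{lemma}\label{lem:test}
Let the ballot laws of $P$ and $P'$ be at total variation distance at most $1/(10n)$. Let $\mathcal E$ and $\mathcal E'$ be sets of profiles that have probability at least $0.9$ when $n$ voters are drawn independently from $P$ and from $P'$, respectively. If $x\ne y$, no rule reliably elects $x$ throughout $\mathcal E$ and $y$ throughout $\mathcal E'$.
\end{lemma}

\begin{proof}
Such a rule would return $\{x\}$ with probability at least $0.6$ under $P$ and at most $0.4$ under $P'$. But the two distributions of the $n$ ballots are at distance at most $0.1$.
\end{proof}

\section{Recoverable Winners}\label{sec:recover}

By Lemma~\ref{lem:records}, an alternative at depth $j\ge1$ is approved with odds $1/j$. Ballots of small size turn out to measure low-degree polynomials in these odds. For $0\le d\le m-2$, define
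\[
V_d=\{r\in\R^m\mid r_j=q(1/j)\text{ for }j=1,\ldots,M,\text{ for some polynomial $q$ with }\deg q\le d\}.
\]
The entry $r_0$ is unrestricted, and $V_{m-2}=\R^m$ by interpolation. For $1\le t\le m$, let $g^t$ be the score vector with $g^t_j=\Pr[x\in A\text{ and }|A|=t]$ when $x$ has depth $j$. Put $\Pi(z)=\prod_{l=1}^M(1+z/l)$.

\begin{lemma}\label{lem:basis}
For $0\le j\le M$,
\begin{equation}\label{eq:gf}
\sum_{t=1}^m g^t_j\,z^{t-1}=\frac{z\,\Pi(z)}{m\,(z+j)}.
\end{equation}
The vectors $g^1,\ldots,g^m$ form a basis of $\R^m$. The space $V_d$ is spanned by $g^1,\ldots,g^{d+1}$ and the constant vector $\mathbf 1$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:records} gives $\E z^{|A|}=\prod_{l=0}^M\frac{z+l}{l+1}=z\Pi(z)/m$. Requiring $x\in A$ replaces the factor $z+j$ by $z$, which proves~\eqref{eq:gf}. The polynomial on the right of~\eqref{eq:gf} vanishes at each of $0,-1,\ldots,-M$ except $-j$. These $m$ polynomials are thus linearly independent, and the matrix $(g^t_j)$ is invertible.

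Next, $g^1=(1/m,0,\ldots,0)$. For $j\ge1$ we have $z/(z+j)=z/j-z^2/j^2+\cdots$. So for $t\ge2$ and $j\geq 1$, the entry $g^t_j$ is a polynomial in $1/j$ of degree exactly $t-1$. The last claim follows.
\end{proof}

\subsection{Winners of Scoring Rules}

Example~\ref{ex:intro} extends to every scoring rule and every number of alternatives.

\begin{teo}\label{thm:scoring}
For every $s\in[0,1]^m$ there is exactly one $w\in\R^m$ such that, at every tolerant profile and under random orders, the expected number of points per voter that $F_w$ gives to each alternative equals its $s$-score. For every $\varepsilon>0$, this rule is $\varepsilon$-reliable for all sufficiently large $n$.
\end{teo}

\begin{proof}
The condition on $w$ says that $s=\sum_t w_tg^t$, which has a unique solution by Lemma~\ref{lem:basis}. The points given by different voters are independent and bounded, so Hoeffding's inequality gives the second claim.
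\end{proof}

Ordinary approval voting corresponds to the harmonic scores $(1,\frac12,\ldots,\frac1m)$. Plurality corresponds to counting singleton ballots only. In that count a lead of $\varepsilon$ becomes an expected lead of $\varepsilon/m$ per voter, so by Hoeffding's inequality any $n\ge2m^2\varepsilon^{-2}\ln(3m)$ suffices.

\begin{remark}\label{rem:threshold}
Theorem~\ref{thm:scoring} fails if voters may have arbitrary acceptability thresholds. Suppose that two thirds of a population rank $(x,y,\ldots)$ and accept only $x$ and $y$, while the rest rank $(y,x,\ldots)$ and accept only $y$. The ballots $\{x\}$, $\{y\}$, and $\{x,y\}$ then have probability $1/3$ each, and the same holds after exchanging $x$ and $y$. For non-increasing $s$ with $s_0>s_1$, the two populations have different leaders. By the argument of Lemma~\ref{lem:test}, no rule is $\varepsilon$-reliable on this larger domain when $0<\varepsilon<(s_0-s_1)/3$ and $n$ is large.
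\end{remark}

\subsection{Condorcet Winners}

A rule can look at more than ballot sizes, for instance at which alternatives are approved together. Lemma~\ref{lem:swap} shows that in the worst case this does not help. Call two distinct alternatives $x,y$ \emph{$d$-tied} in $P$ if $\sco_P^r(x)=\sco_P^r(y)$ for all $r\in V_d$. Let $\bar P$ be the average of $P$ over all relabelings of $X\setminus\{x,y\}$, and let $\bar P'$ be obtained from $\bar P$ by exchanging $x$ and $y$.

\begin{lemma}\label{lem:swap}
If $x$ and $y$ are $d$-tied in $P$, then the ballot laws of $\bar P$ and $\bar P'$ are at total variation distance at most $(\ln m)^{d+1}/(d+1)!$. If $d=m-2$, they coincide.
\end{lemma}

\begin{proof}
Averaging does not change the depth distributions of $x$ and $y$. Under $\bar P$, the probability of a ballot $A$ depends only on $|A|$ and $A\cap\{x,y\}$. For $t\le d+1$, Lemma~\ref{lem:basis} gives
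\[
\Pr[x\in A,\ y\notin A,\ |A|=t]-\Pr[y\in A,\ x\notin A,\ |A|=t]=\sco^{g^t}_P(x)-\sco^{g^t}_P(y)=0.
\]
Hence exchanging $x$ and $y$ preserves the probability of every ballot of size at most $d+1$. It also preserves that of the ballot $X$. Lemma~\ref{lem:records} bounds the probability of the remaining ballots.
\end{proof}

\begin{propi}\label{prop:condorcet}
Let $1/2<\rho<\max\{3/5,\,1-1/\sqrt m\}$. For all sufficiently large $n$, no rule has the following property: at every tolerant profile where some alternative is preferred to each rival by at least $\rho n$ voters, the rule reliably elects that alternative.
\end{propi}

\begin{proof}
We give two populations in which $x$ and $y$ have the same depth distribution, and so are $(m-2)$-tied.

For the first, take a third alternative $z$ and give equal probability to five rankings that begin with $xyz$, $xyz$, $yxz$, $yzx$, and $zxy$. Both $x$ and $y$ have the depths $0,0,1,1,2$ in some order, and $x$ beats each rival with probability at least $3/5$.

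For the second, let $m\ge4$ and $L=\lceil\sqrt m\,\rceil$. Put $x$ at a uniformly random depth $j\in\{0,\ldots,L-1\}$, put $y$ at depth $(j+1)\bmod L$, and place the others uniformly at random. Then $y$ is above $x$ with probability $1/L$. Any other rival is above $x$ with probability at most $(L-1)/(2(m-2))$. Both numbers are at most $1/\sqrt m$.

Passing from $P$ to $\bar P$ preserves these majority bounds. By Lemma~\ref{lem:swap}, $\bar P$ and $\bar P'$ have the same ballot law. The law of large numbers and Lemma~\ref{lem:test} complete the proof.
\end{proof}

So with many alternatives, even an almost unanimous Condorcet winner can leave no trace in the ballots that distinguishes it from a rival.

\section{The Size of the Electorate}\label{sec:size}

Theorem~\ref{thm:scoring} puts all scoring rules on an equal footing, but its weights may rely on ballots that almost never occur. We now measure this effect, first for an arbitrary scoring rule (Theorem~\ref{thm:degree}) and then for Borda (Theorem~\ref{thm:borda}).

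\subsection{Arbitrary Scoring Rules}

To find an alternative with a clear lead, we may replace $s$ by any score vector that recognizes it.

\begin{defn}
A score vector $r$ is an \textbf{$\varepsilon$-proxy} for $s$ if, in every population where some $x$ leads by $\varepsilon$ under $s$, the alternative $x$ has the strictly highest $r$-score. The \textbf{degree} $D(s,\varepsilon)$ is the least $d$ such that $V_d$ contains an $\varepsilon$-proxy for $s$.
\end{defn}

For $\varepsilon>0$ the vector $s$ is its own proxy, so $D(s,\varepsilon)\le m-2$.

\begin{teo}\label{thm:degree}
Let $s\in[0,1]^m$ and $0<\eta<\varepsilon\le1$. For tolerant voters and random orders, the following hold.
\begin{itemize}
\item[$(i)$] Let $K=D(s,\varepsilon-\eta)+1$. Some size-weighted rule is $\varepsilon$-reliable for all
\[n\ge12\,m^3\eta^{-2}\,(400K\ln^3m)^K.\]
\item[$(ii)$] Let $K=D(s,\varepsilon+\eta)$. No rule is $\varepsilon$-reliable when
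\[2\eta^{-2}\ln(10m)\le n\le\frac{K!}{10(\ln m)^K}.\]
\end{itemize}
\end{teo}

\begin{proof}
$(i)$ We may assume that a lead of $\varepsilon$ occurs in some population. Take an $(\varepsilon-\eta)$-proxy $r\in V_{K-1}$. It is not constant, so we can rescale it to have minimum $0$ and maximum $1$.

Suppose that $x$ leads by $\varepsilon$ in $P$, and let $y\ne x$. Mix $P$ with weight $\eta/2$ of a ranking in which $x$ has $r$-score $0$ and $y$ has $r$-score $1$. In the mixture $x$ still leads by $\varepsilon-\eta$, so its $r$-score exceeds that of $y$. Therefore
\begin{equation}\label{eq:gap}
\sco^r_P(x)-\sco^r_P(y)>\eta/2.
\end{equation}
By Lemma~\ref{lem:basis}, $r=c\mathbf 1+\sum_{t\le K}w_tg^t$ for some $c$ and $w_1,\ldots,w_K$. Set $w_t=0$ for $t>K$. Under $F_w$, the expected difference per voter between the points of $x$ and $y$ is the left side of~\eqref{eq:gap}.

We next bound the weights. Let $\Lambda$ be the linear functional on polynomials with $\Lambda(z^{t-1})=w_t$ for all $t\ge1$. By~\eqref{eq:gf},
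\[\Lambda\big(z\Pi(z)/(z+j)\big)=m(r_j-c).\]
Write $\Pi=\Pi_1\Pi_2$, where $\Pi_1(z)=\prod_{l\le K}(1+z/l)$. Fix $t\le K$, and let $H$ be the Taylor polynomial of $z^{t-1}/\Pi_2(z)$ at $0$ up to degree $K-1$. Then $H\Pi_2\equiv z^{t-1}\pmod{z^K}$, so $\Lambda(H\Pi_2)=w_t$. In partial fractions,
\[
\frac{H(z)}{z\Pi_1(z)}=\sum_{j=0}^K\frac{\lambda_j}{z+j},\qquad\lambda_j=(-1)^j\binom KjH(-j).
\]
The left side is $O(z^{-2})$ at infinity, so $\sum_j\lambda_j=0$. Multiplying by $z\Pi(z)$ and applying $\Lambda$ gives $w_t=m\sum_j\lambda_jr_j$.

Expand $1/\Pi_2(-z)=\sum_l h_lz^l$, and note that all $h_l\ge0$. Put $\rho=1/(2\ln m)<1/2$. Since $1/(1-u)\le e^{2u}$ on $[0,1/2]$, we have for $0\le j\le K$
\[
\frac{|H(-j)|}{K^{t-1}}\le\sum_{l\le K}h_lK^l\le\frac{\rho^{-K}}{\Pi_2(-\rho K)}\le\rho^{-K}e^{2\rho K\ln m}=(2e\ln m)^K.
\]
Thus $|w_t|\le mK^{t-1}(4e\ln m)^K$. By Lemma~\ref{lem:records},
\[
\E\,w_{|A|}^2\le m^2(4e\ln m)^{2K}\sum_{l=0}^{K-1}\frac{K^{2l}(\ln m)^l}{l!}\le m^2(4e\ln m)^{2K}(eK\ln m)^K.
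\]
This is at most $m^2(400K\ln^3m)^K$. By~\eqref{eq:gap} and Chebyshev's inequality, a given rival gets at least as many points as $x$ with probability at most $4\,\E w_{|A|}^2/(n\eta^2)\le1/(3m)$. A union bound proves $(i)$.

$(ii)$ The range of $n$ is empty if $K=0$, so let $K\ge1$. Fix $x\ne y$. The populations in which $x$ leads by $\varepsilon+\eta$ form a compact convex set. It is non-empty, since otherwise every vector would be a proxy. Each such population $P$ defines a linear form $r\mapsto\sco_P^r(x)-\sco_P^r(y)$ on $V_{K-1}$. If none of these forms were zero, strict separation would give an $r\in V_{K-1}$ on which all are positive. By relabeling, the same $r$ would work for every pair of alternatives. It would then be an $(\varepsilon+\eta)$-proxy, contrary to the choice of $K$.

So there is a $P$ in which $x$ leads by $\varepsilon+\eta$ and is $(K-1)$-tied with $y$. Then $x$ leads by $\varepsilon+\eta$ in $\bar P$, and $y$ does so in $\bar P'$. By Lemma~\ref{lem:swap}, the two ballot laws are at distance at most $(\ln m)^K/K!\le1/(10n)$. By Hoeffding's inequality, a sample of $n$ voters from either population retains a lead of $\varepsilon$ with probability at least $1-me^{-n\eta^2/2}\ge0.9$. Lemma~\ref{lem:test} applies.
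\end{proof}

In words, a scoring rule of degree $D$ forces the planner to wait for ballots with more than $D$ approvals, although the average ballot has only about $\ln m$.

\subsection{The Borda Rule}

Our main result determines how long this wait is for Borda.

\begin{teo}\label{thm:borda}
Fix $\varepsilon\in(0,1/2)$ and let $\theta_\varepsilon=\arcosh\frac1{2\varepsilon}$. For tolerant voters and random orders, as $m\to\infty$,
\[
D(\Borda,\varepsilon)\sim\Big(\frac{9\,\theta_\varepsilon^2\,m}8\Big)^{1/3}
\quad\text{and}\quad
\ln n^*(\Borda,\varepsilon)\sim\Big(\frac{\theta_\varepsilon^2\,m}{24}\Big)^{1/3}\ln m.
\]
\end{teo}

The proof uses three lemmas. The first two show that polynomials in $1/j$ of degree $O(m^{1/3})$ behave like mixtures of cosines in the variable $\sqrt{M/j}$. The third solves the resulting problem about cosines. We write
\[
v_j=\sqrt{M/j}\qquad\text{and}\qquad\tau(k)=\frac{(2k)^{3/2}}{3\sqrt M}.
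\]
For $\theta>0$, let $\C_\theta$ be the set of functions $h(v)=\int_{[0,\theta]}\cos(tv)\,d\lambda(t)$, where $\lambda$ is a finite real signed measure. These functions are even and entire.

The Tricomi--Carlitz polynomials with parameter $1$ are defined by
\[\varphi_{-1}=0,\qquad\varphi_0=1,\qquad\varphi_{l+1}(\xi)=\xi\varphi_l(\xi)-\frac{\varphi_{l-1}(\xi)}{l+1}.\]
The polynomial $\varphi_{2k}$ is even, and $\varphi_{2k}(0)=(-1)^k/(2^kk!)$. Define $Q_k$ by $Q_k(\xi^2)=\varphi_{2k}(\xi)/\varphi_{2k}(0)$, so that $\deg Q_k=k$ and $Q_k(0)=1$. In this notation, the orthogonality relation of \citet{Car58} \citep[see also][Chapter~VI]{Chi78} reads
\begin{equation}\label{eq:orth}
\sum_{j=1}^\infty\mu_j\,Q_k(1/j)\,Q_l(1/j)=\kappa_k\,\delta_{kl},\qquad\mu_j=\frac{j^{j-1}e^{-j}}{j!},\quad\kappa_k=\frac{4^k(k!)^2}{(2k+1)!}.
\end{equation}
By Stirling's formula, $\mu_j=\Theta(j^{-3/2})$ and $\kappa_k=\Theta((k+1)^{-1/2})$.

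\begin{lemma}\label{lem:cos}
Fix $\theta>0$. As $M\to\infty$, the following hold uniformly over all $k$ with $\tau(k)\le\theta$:
\begin{itemize}
\item[$(i)$] $Q_k(v^2/M)=\cos(\tau(k)v)+o(1)$, uniformly for $v$ in bounded subsets of $[0,\infty)$;
\item[$(ii)$] $Q_k(1/j)=O(v_j)$, uniformly for $1\le j\le M$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma_l=\sqrt2\,\Gamma(\frac{l+3}2)/\Gamma(\frac{l+2}2)$ for $l\ge-1$. This sequence increases, by log-convexity of $\Gamma$, and $\gamma_{l-1}\gamma_l=l+1$. Hence $\sqrt{l+1}\le\gamma_l\le\sqrt{l+2}$ for $l\ge0$. The numbers $f_l=\gamma_0\cdots\gamma_{l-1}\varphi_l(\xi)$ satisfy
\[f_{l+1}=\xi\gamma_lf_l-f_{l-1},\qquad f_{-1}=0,\quad f_0=1,\]
and evaluating at $\xi=0$ shows that $Q_k(\xi^2)=(-1)^kf_{2k}$.

Let $0\le\xi\le(2k+2)^{-1/2}$ and $\Delta=\xi\sqrt{k+1}\le1$. For $0\le l\le2k$, write $\xi\gamma_l=2\cos\omega_l$ with $\omega_l\in[\pi/3,\pi/2]$. The $\omega_l$ are monotone and equal $\pi/2-O(\Delta)$, so $\sum_{l<2k}|\omega_{l+1}-\omega_l|=O(\Delta)$. Put $Z_l=f_l-e^{-\ii\omega_l}f_{l-1}$. Then $Z_0=1$ and
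\[
f_l\sin\omega_l=\operatorname{Im}(e^{\ii\omega_l}Z_l),\qquad Z_{l+1}=e^{\ii\omega_l}Z_l+(e^{-\ii\omega_l}-e^{-\ii\omega_{l+1}})f_l.
\]
It follows that $|Z_{l+1}-e^{\ii\omega_l}Z_l|\le2|\omega_{l+1}-\omega_l|\,|Z_l|$. Iterating gives $Z_{2k}=\exp(\ii\sum_{l<2k}\omega_l)+O(\Delta)$, and so $f_{2k}=\sin(\sum_{l\le2k}\omega_l)+O(\Delta)$. In particular, $Q_k(\xi^2)=O(1)$. Summing $\omega_l=\pi/2-\xi\gamma_l/2+O(\Delta^3)$ over $l$, we also get
\[
Q_k(\xi^2)=\cos\big(\xi(2k)^{3/2}/3\big)+O\big(\Delta+(k+1)\Delta^3\big).
\]

For $(i)$, take $\xi=v/\sqrt M$. Then $k=O(M^{1/3})$ and $\Delta=O(M^{-1/3})$, so the error tends to zero. For $(ii)$, we have just seen that $Q_k(1/j)=O(1)$ if $j\ge2k+2$. If $j<2k+2$, then~\eqref{eq:orth} gives $|Q_k(1/j)|\le\sqrt{\kappa_k/\mu_j}=O(j^{3/4})$. This is $O(v_j)$, because $j^{5/4}=O(M^{5/12})$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Fix $\theta>0$.
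\begin{itemize}
\item[$(i)$] For every $h\in\C_\theta$ there are polynomials $R_M$ with $\tau(\deg R_M)\le\theta$ and $R_M(0)=h(0)$, such that $\max_{1\le j\le M}|R_M(1/j)-h(v_j)|/v_j^2\to0$.
\item[$(ii)$] Let real polynomials $T_M$ be given for infinitely many $M$, with $\tau(\deg T_M)\le\theta$ and $T_M(1/j)=O(v_j^{-2})$ uniformly for $1\le j\le M$. Then a subsequence of the functions $T_M(v^2/M)$ converges to a member of $\C_\theta$, uniformly on bounded subsets of $[0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Let $\lambda$ represent $h$. For $\tau(k)\le\theta$ put $c_k=\lambda\big([\tau(k),\tau(k+1))\big)$, and let $R_M=\sum_kc_kQ_k$. Then $R_M(0)=h(0)$ and $\sum_k|c_k|=O(1)$. The intervals have length $O(M^{-1/3})$. So for any fixed $L$, Lemma~\ref{lem:cos}$(i)$ shows that $R_M(1/j)-h(v_j)\to0$ uniformly over $v_j\le L$. For $v_j>L$, Lemma~\ref{lem:cos}$(ii)$ bounds the ratio in the statement by $O(1/L)$. Now let $L\to\infty$.

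$(ii)$ Write $T_M=\sum_{\tau(k)\le\theta}c_kQ_k$, and put
\[B_M=\sum_k|c_k|,\qquad J_M=\max_{0\le v\le1}|T_M(v^2/M)|.\]
We have $\sum_{\tau(k)\le\theta}1/\kappa_k=O(\sqrt M)$. By Cauchy--Schwarz and~\eqref{eq:orth},
\begin{align*}
B_M^2&\le O(\sqrt M)\sum_{j\ge1}\mu_jT_M(1/j)^2\\
&\le O(\sqrt M)\Big(\sum_{j\le M}j^{-3/2}\frac{j^2}{M^2}+J_M^2\sum_{j>M}j^{-3/2}\Big)=O(1+J_M^2).
\end{align*}

Consider the measures $\lambda_M$ on $[0,\theta]$ with mass $c_k$ at $\tau(k)$. If $B_M$ is bounded along a subsequence, then a further subsequence of the $\lambda_M$ converges in the weak-$*$ sense. Their cosine transforms are uniformly Lipschitz, so they converge uniformly on bounded sets. Lemma~\ref{lem:cos}$(i)$ then gives the claim.

Otherwise $B_M\to\infty$, and the same argument shows that a subsequence of $T_M(v^2/M)/B_M$ converges to some $h\in\C_\theta$. Every $v\ge1$ is a limit of points $v_j$ with $j\le M$, so $h$ vanishes on $[1,\infty)$. Being entire, it vanishes everywhere. Hence $J_M=o(B_M)$ along this subsequence, which contradicts $B_M=O(1+J_M)$.
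\end{proof}

For $a,b\ge0$, call a function $h$ \emph{$(a,b)$-admissible} if $h(0)=1$ and
\[0\le h(v)\le a^2+b^2(v^2-1)\qquad\text{for all }v\ge1.\]

\begin{lemma}\label{lem:extremal}
Let $\theta>0$.
\begin{itemize}
\item[$(i)$] If $\C_\theta$ contains an $(a,b)$-admissible function, then $a^2+b^2\ge1/\cosh\theta$.
\item[$(ii)$] Let $a=\cosh(\theta/2)/\cosh\theta$ and $b=\sinh(\theta/2)/\cosh\theta$, so that $a^2+b^2=1/\cosh\theta$. Then $\C_{\theta'}$ contains an $(a,b)$-admissible function for every $\theta'>\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ Let $h\in\C_\theta$ be admissible. By increasing $a$ and $b$ slightly, we may assume that both are positive. The function $G(\zeta)=h(\sqrt{1+\zeta^2})$ is entire, $G(\ii)=1$, and $0\le G(\zeta)\le a^2+b^2\zeta^2$ for real $\zeta$. Since $|\operatorname{Im}\sqrt{1+\zeta^2}|\le|\operatorname{Im}\zeta|$, we have $G(\zeta)=O(e^{\theta|\operatorname{Im}\zeta|})$. Define
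\[
\psi=\frac{2G}{a^2+b^2\zeta^2}-1,\qquad U=e^{\ii\theta\zeta}\,\frac{a+\ii b\zeta}{a-\ii b\zeta},\qquad W=\psi U=\frac{2Ge^{\ii\theta\zeta}}{(a-\ii b\zeta)^2}-U.
\]
On the real line, $\psi$ takes values in $[-1,1]$. On the closed upper half-plane, $U$ and $W$ are bounded and holomorphic, and $|U|\le1$. Their values at $\ii$ are the real numbers
\[U_0=e^{-\theta}\,\frac{a-b}{a+b}\qquad\text{and}\qquad W_0=\frac{2e^{-\theta}}{(a+b)^2}-U_0.\]

Let $\E$ denote integration over $\R$ against $d\zeta/(\pi(1+\zeta^2))$. By Poisson's formula, $\E$ sends a function that is bounded and holomorphic on the closed upper half-plane to its value at $\ii$. For $-1<t<1$ put
\[\Phi_t=\operatorname{Re}\frac{1+tU}{1-tU}=1+\operatorname{Re}\frac{2tU}{1-tU}\ge0.\]
Then
\[\E\,\Phi_t=\frac{1+tU_0}{1-tU_0}\qquad\text{and}\qquad\E\,\psi\Phi_t=\E\,\psi+\frac{2tW_0}{1-tU_0}.\]
Integrate the inequality $\psi(\Phi_t-\Phi_{-t})\le\Phi_t+\Phi_{-t}$ and let $t\to1$. This gives $2W_0\le1+U_0^2$, that is, $4e^{-\theta}\le(a+b)^2(1+U_0)^2$. Rearranging and applying Cauchy--Schwarz,
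\[1\le\big(a\cosh(\theta/2)+b\sinh(\theta/2)\big)^2\le(a^2+b^2)\cosh\theta.\]

$(ii)$ Let $G(\zeta)=\big(a\cos(\theta\zeta/2)-b\zeta\sin(\theta\zeta/2)\big)^2$. This function is even and entire, and $G(\ii)=1$. By Cauchy--Schwarz, $0\le G(\zeta)\le a^2+b^2\zeta^2$ on $\R$. With $\delta=(\theta'-\theta)/4$, the function
\[h(v)=G\big(\sqrt{v^2-1}\big)\Big(\frac{\sin\delta v}{\delta v}\Big)^4\]
is therefore admissible. It is even, entire of exponential type at most $\theta'$, and real and square-integrable on $\R$. By the Paley--Wiener theorem it is the Fourier transform of a square-integrable function on $[-\theta',\theta']$, which is real and even. So $h\in\C_{\theta'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borda}]
Write $D=D(\Borda,\varepsilon)$. The first claim is equivalent to $\tau(D)\to\theta_\varepsilon$. For a given population, let $\av(x)$ be the mean depth of $x$ divided by $M$. The Borda score of $x$ is $1-\av(x)$, and the average of $\av$ over all alternatives is $1/2$.

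\medskip\noindent\textbf{Step 1:} $\limsup\tau(D)\le\theta_\varepsilon$.

Let $\theta'>\theta>\theta_\varepsilon$. Take $a$, $b$, and $h\in\C_{\theta'}$ from Lemma~\ref{lem:extremal}$(ii)$, and the corresponding $R_M$ from Lemma~\ref{lem:transfer}$(i)$. Define $r_0=0$ and $r_j=\frac jM\big(R_M(1/j)-1\big)$ for $j\ge1$. Since $R_M(0)=1$, we have $r\in V_d$ for some $d$ with $\tau(d)\le\theta'$. Put $\gamma=a^2-b^2\in(0,1)$. Admissibility gives, uniformly for $0\le j\le M$,
\[-\frac jM-o(1)\le r_j\le b^2-(1-\gamma)\frac jM+o(1).\]
Suppose that $x$ leads by $\varepsilon$ in $P$. Then $\av(y)-\av(x)\ge\varepsilon$ for all $y\ne x$, and averaging gives $\av(x)\le1/2-\varepsilon+\varepsilon/m$. Hence, uniformly in $P$,
\begin{align*}
\sco^r_P(x)-\sco^r_P(y)&\ge(1-\gamma)\big(\av(y)-\av(x)\big)-\gamma\,\av(x)-b^2-o(1)\\
&\ge\varepsilon-\frac\gamma2-b^2-o(1)=\varepsilon-\frac1{2\cosh\theta}-o(1).
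\end{align*}
This is positive for large $m$. So $r$ is an $\varepsilon$-proxy, and $\tau(D)\le\theta'$.

\medskip\noindent\textbf{Step 2:} $\liminf\tau(D)\ge\theta_\varepsilon$.

Suppose not. Then there are $0<\theta<\theta'<\theta_\varepsilon$ such that $\tau(D+1)\le\theta$ for infinitely many $m$, and we consider only these $m$. Choose $\varepsilon'$ with $\varepsilon<\varepsilon'<1/(2\cosh\theta')$. Call a distribution on the depths \emph{good} if the mean of $j/M$ is at most $1/2-\varepsilon'$, and \emph{bad} if it is at least $1/2$.

We claim that, for large $m$, a good $\nu$ and a bad $\nu'$ cannot give the same mean to every $r\in V_D$. Suppose that they do, and let $\nu^0=\min(\nu,\nu')$. Build a population as follows.
\begin{itemize}
\item For each $j$, with probability $\nu^0_j$, put $x$ and $y$ in random order at depth $j$ and at an adjacent depth.
\item With the remaining probability, draw the depths of $x$ and $y$ independently, in proportion to $\nu-\nu^0$ and $\nu'-\nu^0$ respectively. These two measures have disjoint supports.
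\item In both cases, place the other alternatives uniformly at random.
\end{itemize}
The depth distributions of $x$ and $y$ differ by exactly $\nu-\nu'$, so $x$ and $y$ are $D$-tied. Also $\av(x)\le1/2-\varepsilon'+1/M$ and $\av(y)\ge1/2-1/M$, while by symmetry every other alternative has $\av=1/2+O(1/m)$. Thus $x$ leads by $\varepsilon$ for large $m$. Since $V_D$ contains an $\varepsilon$-proxy, this is impossible, and the claim follows.

The good and the bad distributions thus define disjoint compact convex sets of linear forms on $V_D$. Since $\mathbf 1\in V_D$, strict separation gives an $r\in V_D$ with positive mean under every good distribution and negative mean under every bad one. By linear programming duality, there are $\alpha,\beta\ge0$ such that
\begin{equation}\label{eq:lp}
\beta\Big(\frac12-\varepsilon'-\frac jM\Big)<r_j<\alpha\Big(\frac12-\frac jM\Big)\qquad\text{for }0\le j\le M.
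\end{equation}
The cases $j=0$ and $j=M$ give $\beta(1-2\varepsilon')<\alpha<\beta(1+2\varepsilon')$. So we can rescale to $\beta=1$ and define $a,b>0$ by
\[a^2=\varepsilon'+\frac{1-\alpha}2,\qquad b^2=\varepsilon'-\frac{1-\alpha}2.\]
Write $r_j=q(1/j)$ for $j\geq1$, with $\deg q\le D$, and put $R(u)=1+Mu\,\big(q(u)-\frac12+\varepsilon'\big)$. Then $R(0)=1$, $\deg R\le D+1$, and~\eqref{eq:lp} gives
\begin{equation}\label{eq:adm}
0\le R(1/j)\le a^2+b^2(v_j^2-1)\qquad\text{for }1\le j\le M.
\end{equation}

Before passing to a limit, we multiply $R$ by a decaying factor. Let $\ell=\lfloor\delta M^{1/3}\rfloor$, where $\delta>0$ is fixed and so small that $\tau(D+1+4\ell)\le\theta'$ for large $m$. Let $t=\lim\tau(\ell)>0$, and consider the polynomial
\[S(u)=\frac{2\,(1-Q_\ell(u))}{t^2Mu}.\]
By Lemma~\ref{lem:cos}, $S(1/j)=O(1/v_j)$ for $1\le j\le M$. By the same lemma, locally uniformly for $v>0$,
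\begin{equation}\label{eq:damp}
S(v^2/M)\to\frac{2(1-\cos tv)}{(tv)^2}\in[0,1].
\end{equation}
So Lemma~\ref{lem:transfer}$(ii)$, with $\theta'$, applies to both $S^4$ and $RS^4$. Pass to a subsequence along which both converge, and along which $a$ and $b$ converge to some $a_*$ and $b_*$. The limit of $S^4$ is continuous at $v=0$, so~\eqref{eq:damp} implies $S(0)^4\to1$. The limit $h\in\C_{\theta'}$ of $RS^4$ therefore has $h(0)=1$, and by~\eqref{eq:adm} and~\eqref{eq:damp} it is $(a_*,b_*)$-admissible. But $a_*^2+b_*^2=2\varepsilon'<1/\cosh\theta'$, contradicting Lemma~\ref{lem:extremal}$(i)$.

\medskip\noindent\textbf{Step 3:} the number of voters.

Fix $0<\eta<\min\{\varepsilon,1/2-\varepsilon\}$. Steps 1 and 2 apply to the leads $\varepsilon\pm\eta$, so both values of $K$ in Theorem~\ref{thm:degree} are $\Theta(m^{1/3})$. In particular, the range in part $(ii)$ contains integers for large $m$. The logarithms of the bound in part $(i)$ and of the upper end of that range both have the form
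\[K\ln K+O(K\ln\ln m)=\Big(\frac13+o(1)\Big)K\ln m.\]
Hence every limit point of $\ln n^*(\Borda,\varepsilon)/(m^{1/3}\ln m)$ lies between $(\theta_{\varepsilon+\eta}^2/24)^{1/3}$ and $(\theta_{\varepsilon-\eta}^2/24)^{1/3}$. Letting $\eta\to0$ completes the proof.
\end{proof}

The largest possible Borda lead is $1/2+O(1/m)$, attained when one alternative is everyone's favorite and all others tie. So any fixed lead short of this extreme calls for an electorate that grows faster than every power of $m$.

\subsection{Recording the Sequence of Approvals}

Finally, suppose that each ballot lists its approvals in the sequence in which they were made. Every approval improves on the previous one, so this is the same information as the ranked ballot of \citet{FT26b}. The \emph{alternating rule} gives $(-1)^t$ points to each voter's $t$-th approval and none to unapproved alternatives. It selects the alternatives with the most points.

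\begin{propi}\label{prop:sequence}
For tolerant voters and random orders, the alternating rule is $\varepsilon$-reliable for Borda whenever $n\ge8m^2\varepsilon^{-2}\ln(3m)$.
\end{propi}

\begin{proof}
If $p^k$ is approved, the approvals that precede it are the approved alternatives among $p^{k+1},\ldots,p^m$. By Lemma~\ref{lem:records}, the expected number of points of $p^k$ is
\[-\frac1k\prod_{l=k+1}^m\Big(1-\frac2l\Big)=-\frac{k-1}{m(m-1)}.\]
So a Borda lead of $\varepsilon$ gives an expected lead of at least $\varepsilon/m$ points per voter. Each voter contributes a difference in $[-2,2]$. By Hoeffding's inequality, the rule fails with probability at most $m\exp(-n\varepsilon^2/(8m^2))\le1/3$.
\end{proof}

Table~\ref{tab:summary} collects our results.

\begin{table}[H]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Winner sought} & \textbf{Ballots} & \textbf{Required electorate}\\
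\midrule
Any scoring rule & sets & finite (Thms~\ref{thm:scoring}, \ref{thm:degree})\\
Plurality & sets & $O(m^2\ln m)$ (Section~\ref{sec:recover})\\
Borda & sets & $m^{(1+o(1))\sqrt[3]{\theta_\varepsilon^2m/24}}$ (Thm~\ref{thm:borda})\\
Condorcet & sets & infinite (Prop~\ref{prop:condorcet})\\
Borda & sequences & $O(m^2\ln m)$ (Prop~\ref{prop:sequence})\\
\bottomrule
\end{tabular}
\caption{Tolerant voters and independent uniform orders. Scoring rules are considered at a fixed lead $\varepsilon\in(0,1/2)$, and Condorcet winners at a majority $\rho$ as in Proposition~\ref{prop:condorcet}.}
\label{tab:summary}
\end{table}

\section{Conclusion}\label{sec:conc}

For tolerant voters, random presentation orders allow anchoring to be corrected in expectation for every scoring rule. The number of voters that this takes depends heavily on the rule. It is polynomial in $m$ for plurality and superpolynomial for Borda, where we have found its logarithm to first order. Condorcet winners cannot be recovered in general. A platform that shuffles its alternatives therefore has a reason to store the sequence of each voter's approvals, which brings Borda back to polynomial cost.

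Our bounds concern the worst case over profiles. Theorem~\ref{thm:borda} is asymptotic, and the two bounds of Theorem~\ref{thm:degree} leave a relative gap of order $\ln\ln m/\ln m$ in the exponent. The formula should thus not be read as a numerical estimate for a few dozen alternatives. The correcting weights may also be negative, and we have assumed that voters remain sincere.

Several questions remain open. The uniform lottery is the only distribution over orders that is invariant under renaming the alternatives, but a planner could use another one, or correlate the orders of different voters. We do not know whether this can make Borda affordable, or Condorcet winners recoverable, from approval sets alone. It would also be interesting to compute the degree of other scoring rules, and to identify the restrictions on acceptability thresholds under which Theorem~\ref{thm:scoring} survives.

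\end{document}
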